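# Online Least-Squares Learning of Long Graph Filters: Sublinear Cost per Sample on Undirected Graphs and Sharp Memory Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work addresses the distributed estimation of graph filters of order $M$ from streaming data. Diffusion LMS costs order $M$ per sample but suffers from ill conditioning, whereas Newton and least-squares strategies cost order $M^2$ or more. We show that this trade-off disappears on undirected graphs when $M$ is large. We assume a symmetric shift of norm at most one, bounded inputs, white noise with known variances, and known connected clusters. Every node can then approach arbitrarily closely the error covariance of a fusion center, with a delay set by $M$ and the mixing time. Up to logarithmic factors, it stores $M$ numbers and spends $\sqrt M$ operations and scalar messages per link and per sample on average. The input need not be independent, stationary or persistently exciting. For directed graphs, we consider contractive shifts whose resolvent grows with exponent $\alpha$ near $\pm1$. Up to logarithmic factors, $M^{2-1/\alpha}$ bits per node are sufficient, and in the worst case necessary, to learn node-variant filters with inverse-polynomial excess error. In particular, an energy-preserving shift can require quadratic memory.

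## I. Introduction

Signals recorded over networks are often modeled as outputs of graph filters, that is, of polynomials in a graph shift operator. When each hop takes one time slot, the order $M$ of the filter fixes both its spatial reach and its temporal memory. The nodes can learn the coefficients online by exchanging data with their neighbors [1], [2].

Hua, Nassif, Richard, Wang and Sayed [1] pointed out that the usual shifts do not preserve energy, which makes this problem ill conditioned. They proposed two remedies. The first is an LMS-Newton algorithm, which maintains an $M\times M$ matrix at every node. The second is a diagonal preconditioner, which is cheap but matched to white inputs. In their experiment with temporally correlated data, the second is slower than the first. This raises the question of whether full second-order performance is possible on graphs at first-order cost.

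*Related works:* Distributed recursive least squares (RLS) was developed in [3], [4], and RLS was applied to graph filters in [5]. Diffusing the normal equations [6] gives guarantees without independence assumptions [7], [8]. These methods use dense matrices, and the recent algorithm of [9] takes $O(M^3)$ operations per step. Quadratic memory is unavoidable for general regressors [10]. Fast RLS algorithms [11] avoid it when each regressor is a shifted copy of the previous one, a property that graph regressors lack.

The closest earlier idea is due to Hosur and Tewfik [12]. They whiten ordinary FIR filters by using the sparsity of correlation matrices in a wavelet basis; see also [13], and [14] for the compression of Toeplitz-like matrices. We also borrow the probing of sparse matrices [15], elimination on interval graphs [16], the low numerical rank of real exponentials [17], [18], the low-degree approximation of monomials [19], and distributed Chebyshev recursions [20]. Our lower bound uses the dispersion of quantum walks [21].

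*Contributions:* We construct a transform that makes all smoothly windowed sample Hessians nearly sparse, with one common pattern (Theorem 1). It depends neither on the input nor on the graph, apart from the exponent $\alpha$. Because the pattern is common, it survives diffusion. This gives a compressed least-squares strategy (Theorem 2) with centralized accuracy up to a delay (Theorem 3). On undirected graphs its arithmetic and communication grow like $\sqrt M$ up to logarithms, hence more slowly than those of the graph diffusion LMS. We then prove that the memory exponent $2-1/\alpha$ cannot be improved for node-variant filters at inverse-polynomial accuracy, even with unlimited communication (Theorem 4). To our knowledge, no subquadratic-memory guarantee of this kind was available for general undirected graphs. The results are asymptotic, and we claim no gain for short filters such as those simulated in [1].

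Section II states the model and the benchmark. Section III describes the algorithms, and Section IV analyzes them. Section V establishes the lower bound.

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_k$ is a coordinate vector, and $\mathrm j^2=-1$. We write $|\varphi|_\pi$ for the distance from $\varphi$ to $\pi\mathbb Z$. For a finitely supported sequence $g$, we set $\hat g(\zeta)=\sum_m g(m)\zeta^m$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation and Centralized Solution

### A. Graph filter and data model

Consider $N$ nodes and a real shift matrix $S$. Row $k$ of $S$ is supported on the set $\mathcal N_k$ of nodes from which $k$ receives data, including $k$ itself. For $M\ge2$, the model of [1] is

$$y_k(i)=z_k^\top(i)h_k^o+v_k(i),\qquad z_k(i)=\operatorname{col}\big\{[S^mx(i-m)]_k\big\}_{m=0}^{M-1}. \tag{1}$$

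Entry $m\ge1$ of $z_k(i)$ is a linear combination of the entries $m-1$ held by its neighbors at time $i-1$. The regressors thus cost $M-1$ scalar messages per link and per sample.

The nodes are partitioned into clusters, each with a common filter. A single cluster gives a node-invariant filter, and singleton clusters give a node-variant filter.

**Assumption 1 (Bounded inputs).** The input is deterministic, vanishes for $i<0$, and satisfies $\|x(i)\|\le1$. The noise is zero-mean, white in time and space, and independent of the filters. Its variances $\sigma_k^2$ are known, and $\sigma_k\ge\sigma$ for some $\sigma\in(0,1]$.

Random inputs that are independent of the noise and the filters are covered by conditioning.

**Assumption 2 (Resolvent growth).** The shift belongs to the class $\mathcal S_\alpha$ for a known $\alpha\in[1,\infty]$. This means that $\|S\|\le1$ and

$$\|(I-e^{\mathrm j\varphi}S)^{-1}\|\le(5/|\varphi|_\pi)^\alpha,\qquad \varphi\notin\pi\mathbb Z. \tag{2}$$

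For $\alpha=\infty$, we require only $\|S\|\le1$ and set $1/\alpha=0$.

This is a two-point version of the Ritt condition of operator theory. The classes increase with $\alpha$. For real $\lambda$,

$$|1-\lambda e^{\mathrm j\varphi}|\ge|\sin\varphi|\ge\tfrac2\pi|\varphi|_\pi, \tag{3}$$

so **every symmetric shift of norm at most one belongs to $\mathcal S_1$**. Any symmetric shift can be normalized in this way, which only rescales the coefficients.

Every lazy shift $S=(I+V)/2$ with $\|V\|\le1$ belongs to $\mathcal S_2$. Indeed, a Neumann series bounds the left side of (2) by $(|e^{\mathrm j\varphi}-\frac12|-\frac12)^{-1}\le\sin^{-2}(\varphi/2)$.

### B. Centralized solution

Fix $\epsilon\in(0,1]$. For a cluster $\mathcal C$, let $\epsilon_{\mathcal C}=|\mathcal C|\epsilon$ and

$$F_{\mathcal C}(t)=\sum_{\ell\in\mathcal C}\sum_{i\le t}\sigma_\ell^{-2}z_\ell(i)z_\ell^\top(i),\qquad \Sigma_{\mathcal C}(t)=\big(\epsilon_{\mathcal C}I+F_{\mathcal C}(t)\big)^{-1}. \tag{4}$$

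Suppose that the noise is Gaussian and that the filter is Gaussian with zero mean and covariance $I/\epsilon_{\mathcal C}$. Then $\Sigma_{\mathcal C}(t)$ is the smallest error covariance attainable from all the data of the cluster up to time $t$. It is dominated by the Cramér–Rao bound $F_{\mathcal C}^{-1}(t)$ whenever the latter exists. We take it as our benchmark.

## III. Diffusion Least-Squares Strategies over Graph Signals

The algorithms use an integer precision parameter $p$, which is fixed in Theorem 2. Let $\kappa_q$ be the $p$-fold convolution of the uniform distribution on $\{0,\dots,q-1\}$. It is supported on $[0,p(q-1)]$. Let $Q$ be the largest power of two with $4p(Q-1)\le M$.

### A. Graph diffusion least squares

Choose a block length $B\ge M$ and define the time windows

$$w_n=\mathbf 1_{[(n-1)B,\,nB)}*\kappa_Q,\qquad n\ge0.$$

Let $A$ be a nonnegative left-stochastic matrix with $a_{\ell k}=0$ for $\ell\notin\mathcal N_k$. Choose a number $J$ of combination rounds, $1\le J\le B$, and a forgetting factor $\gamma\in(0,1]$. Starting from $\Theta_k(-1)=0$, node $k$ computes

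$$\Psi_k(n)=\gamma\,\Theta_k(n-1)+\sigma_k^{-2}\sum_i w_n(i)\,z_k(i)\,\big[z_k^\top(i),\ y_k(i)\big], \tag{5a}$$

$$\Theta_k(n)=\sum_\ell[A^J]_{\ell k}\,\Psi_\ell(n). \tag{5b}$$

Writing $\Theta_k(n)=[R_k(n),\,r_k(n)]$, the estimate is

$$h_k(n)=H_k^{-1}(n)\,r_k(n),\qquad H_k(n)=\epsilon I+R_k(n). \tag{5c}$$

Window $n$ ends before time $(n+1)B$, and the $J$ one-hop rounds take place during the next $B$ time slots. The estimate in use at time $t$ therefore has index $n=\lfloor t/B\rfloor-2$. It is set to zero if $n<0$.

Apart from the windows, (5) is the diffusion of normal equations found in [6], [7]. It uses dense matrices and serves as our reference.

### B. Graph diffusion compressed least squares

If $p>M$, we simply run (5). Assume from now on that $p\le M$.

*The transform.* Define the smooth step $s_{q,\tau}(m)=\sum_{u\le m-\tau}\kappa_q(u)$. It equals $0$ for $m<\tau$ and $1$ for $m\ge\tau+p(q-1)$. Form the following list of steps:

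- first, those with $\tau=p(q-1)$, for $q=1,2,4,\dots,Q$;
- then, those with $\tau=M-2p(q-1)$, for $q=Q,\dots,4,2,1$.

The list starts with $\mathbf 1_{m\ge0}$ and ends with $\mathbf 1_{m\ge M}$. Each step equals one wherever the next one is positive.

A *tap window* $g$ is a step minus its successor. Its *scale* is the smaller of their two values of $q$. There are $O(\log M)$ tap windows. They are nonnegative and sum to $\mathbf 1_{[0,M)}$, and at most two are nonzero at any $m$. A window of scale $q$ is supported within $8pq$ consecutive integers. For the middle window, this follows from $M<8pQ$.

With each window $g$ of scale $q$, associate the $8pq$ *atoms*

$$f_a(m)=(8pq)^{-1/2}g(m)e^{\mathrm j\theta_am},\qquad \theta_a\in\tfrac{2\pi}{8pq}\{0,\dots,8pq-1\}.$$

The total number of atoms is $K\le24pQ\le30M$. Let $U$ be the $K\times M$ matrix whose rows are the atoms. It can be applied in $O(M\log M)$ operations by FFTs. Orthogonality of the exponentials gives

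$$\Delta:=U^*U=\operatorname{diag}\Big\{\sum_g g(m)^2\Big\},\qquad \tfrac12I\preceq\Delta\preceq I. \tag{6}$$

*The pattern.* Put $\nu_q=q^{-1/\alpha}$. To an atom $a$ of scale $q_a$, attach the arc

$$\mathcal I_a=\{\varphi\in\mathbb R/\pi\mathbb Z:\ |\varphi-\theta_a|_\pi\le30\nu_{q_a}\}.$$

Two atoms are *adjacent* if their arcs meet.

*The probes.* Split the atoms of each window of scale $q$ into groups, so that distinct atoms of a group satisfy $|\theta_a-\theta_{a'}|_\pi>120\nu_q$. Only $O(pq\nu_q)$ frequencies of the window lie within distance $120\nu_q$ of any point. Greedy coloring therefore uses $O(pq\nu_q)$ groups. Summing over the windows, both the number of groups and the number of arcs through any point are

$$O\big(\min\{M,\ pM^{1-1/\alpha}\log M\}\big). \tag{7}$$

Let $\Omega$ have one column $\sum_{a\in\mathcal G}U^*e_a$ for each group $\mathcal G$.

*The algorithm.* Run (5a)–(5b) with the row vector $[z_k^\top(i),\,y_k(i)]$ replaced by $[z_k^\top(i)\Omega,\,y_k(i)]$. Node $k$ then holds $R_k(n)\Omega$ and $r_k(n)$. It forms $X=U(\epsilon\Omega+R_k(n)\Omega)$ and builds a sparse Hermitian $K\times K$ matrix $\widetilde H$ as follows.

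Order the atoms by nondecreasing scale. If $a$ and $b$ are adjacent and $b$ does not precede $a$, set $\widetilde H_{ba}=X_{b,\mathcal G(a)}$, where $\mathcal G(a)$ is the group of $a$. Take real parts on the diagonal, complete by Hermitian symmetry, and set the other entries to zero. The output is

$$\widetilde h_k(n)=\operatorname{Re}\big\{U^*(\widetilde H+\mu I)^{-1}U\,r_k(n)\big\},\qquad \mu=2^{-p/3}. \tag{8}$$

### C. Fewer graph shifts on undirected graphs

When $S$ is symmetric, the regressors themselves need not be formed.

**Lemma 1 (Channel representation).** There are $O(p\log M)$ real polynomials $P_e$, of degrees at most $d_e$, and real sequences $\phi_e$ such that

$$\Big|\lambda^m-\sum_e\phi_e(m)P_e(\lambda)\Big|\le3M2^{-p},\qquad \lambda\in[-1,1],\quad 0\le m<M. \tag{9}$$

Moreover, $\phi_e(m)=0$ for $m<d_e$, $\max_ed_e\le D:=\lceil2\sqrt{Mp}\rceil$, and $\sum_e(d_e+1)=O(pD)$.

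*Proof.* For $m<\min\{4p,M\}$, use the monomials themselves. Cover the remaining indices by the intervals $[s,2s)$ with $s=4p,8p,\dots$ and $s<M$.

Fix $s$ and write $|\lambda|=e^{-u}$. Define the Poisson weights $\pi_l(\lambda)=e^{-2su}(2su)^l/l!$, with $\pi_l(0)=0$. For $m\in[s,2s)$,

$$\lambda^m=\operatorname{sgn}(\lambda)^m\sum_{l\ge0}\Big(1-\frac m{2s}\Big)^l\pi_l(\lambda).$$

Keeping only the terms $l<p$ causes an error of at most $2^{-p}$.

Let $\Pi$ truncate Chebyshev series at degree $d=\lceil2\sqrt{sp}\rceil\le s$. Its operator norm on $C[-1,1]$ is at most $2d+1$. As in [19], $\lambda^m=\mathbb E\,T_{|Y|}(\lambda)$, where $T_l$ is the Chebyshev polynomial of degree $l$ and $Y$ is a sum of $m$ independent uniform signs. Hoeffding's inequality gives

$$\|\lambda^m-\Pi\lambda^m\|_\infty\le2e^{-d^2/(2m)}\le2e^{-p}.$$

On $[s,2s)$, use the $2p$ polynomials $\Pi\pi_l$ and $\Pi(\operatorname{sgn}\cdot\pi_l)$, $l<p$, for even and odd $m$ respectively. The total error is at most $(2d+3)2^{-p}\le3M2^{-p}$. The bound on the sum of the degrees follows from a geometric series. ∎

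The signals $u_d(i)=T_d(S)x(i-d)$, $0\le d\le D$, obey

$$u_0(i)=x(i),\qquad u_1(i)=Su_0(i-1),\qquad u_{d+1}(i)=2Su_d(i-1)-u_{d-1}(i-2).$$

This recursion takes $D$ scalar messages per link and per sample. From its own entries of these signals, node $k$ obtains $\xi_{k,e}(i)=[P_e(S)x(i)]_k$ by time $i+d_e$. The vector with entries

$$[\widetilde z_k(i)]_m=\sum_e\phi_e(m)\,\xi_{k,e}(i-m) \tag{10}$$

thus involves only values available at time $i$. By (9) and the spectral theorem,

$$\|\widetilde z_k(i)-z_k(i)\|\le3M^{3/2}2^{-p}. \tag{11}$$

For symmetric $S$, we run the compressed algorithm with $\alpha=1$ and with $\widetilde z_k$ in place of $z_k$. The vectors $\widetilde z_k(i)$ are accessed only through fast convolutions.

## IV. Performance Analysis

### A. Sparsity analysis

**Theorem 1 (Common sparsity pattern).** Let Assumptions 1 and 2 hold, and let $a,b$ be nonadjacent atoms. For every node $k$ and every block $n$,

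$$\Big|\Big[U\Big(\sum_iw_n(i)z_k(i)z_k^\top(i)\Big)U^*\Big]_{ab}\Big|\le9B^52^{-p},\qquad \big|[UU^*]_{ab}\big|\le M^22^{-p}. \tag{12}$$

*Proof.* If $\alpha=\infty$, all atoms are adjacent, so we may assume $\alpha<\infty$.

Let $V=e^{\mathrm j\varphi}S$ with $|\varphi|_\pi\ge20\nu_q$. By (2), $\|(I-V)^{-1}\|\le q/4$. Hence, for every $q'\ge q$,

$$\|\hat\kappa_{q'}(V)\|=\Big\|\Big(\tfrac1{q'}(I-V^{q'})(I-V)^{-1}\Big)^p\Big\|\le2^{-p}. \tag{13}$$

A tap window of scale $q$ satisfies

$$(1-\zeta)\hat g(\zeta)=\zeta^{\tau_1}\hat\kappa_{q_1}(\zeta)-\zeta^{\tau_2}\hat\kappa_{q_2}(\zeta)$$

with $q_1,q_2\ge q$ and $\tau_1,\tau_2\ge0$. It follows that

$$\|\hat g(e^{\mathrm j\varphi}S)\|\le\begin{cases}M2^{-p}&\text{if }|\varphi|_\pi\ge20\nu_q,\\ M&\text{for all }\varphi.\end{cases} \tag{14}$$

The scalar $1$ belongs to $\mathcal S_\alpha$. Thus (13) also gives $|\hat w_n(e^{\mathrm j\varphi})|\le B2^{-p}$ when $|\varphi|_\pi\ge20\nu_Q$. For all $\varphi$, we have $|\hat w_n(e^{\mathrm j\varphi})|\le B$.

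At most $3B$ input samples affect the sum in (12). Set the others to zero, so that $\|\hat x\|\le3B$ on the unit circle. The sequence $\chi_a(i)=[Uz_k(i)]_a$ has transform

$$\hat\chi_a(e^{\mathrm j\omega})=(8pq_a)^{-1/2}\,e_k^\top\hat g\big(e^{\mathrm j(\theta_a+\omega)}S\big)\,\hat x(e^{\mathrm j\omega}),$$

where $g$ is the window of $a$. By Fourier inversion, the first entry in (12) equals

$$\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\hat\chi_a(e^{\mathrm j\omega})\,\overline{\hat\chi_b(e^{\mathrm j\omega'})}\;\hat w_n\big(e^{\mathrm j(\omega'-\omega)}\big)\,d\omega\,d\omega'.$$

Since $a$ and $b$ are not adjacent,

$$|\theta_a-\theta_b|_\pi>30(\nu_{q_a}+\nu_{q_b})\ge20(\nu_{q_a}+\nu_{q_b}+\nu_Q).$$

At every $(\omega,\omega')$, the triangle inequality therefore forces one of

$$|\theta_a+\omega|_\pi\ge20\nu_{q_a},\qquad|\theta_b+\omega'|_\pi\ge20\nu_{q_b},\qquad|\omega'-\omega|_\pi\ge20\nu_Q.$$

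The modulus of the integrand is thus at most $(3BM)^2B\,2^{-p}\le9B^52^{-p}$.

The bound on $[UU^*]_{ab}$ follows in the same way from Parseval's identity and (14) with $S=1$. ∎

### B. Accuracy and complexity analysis

Let $T\ge B\sum_{s=0}^n\gamma^s$ for all blocks $n$ under consideration. If $\gamma=1$, then $T$ is of the order of the horizon. If $\gamma<1$, the value $T=B/(1-\gamma)$ is valid forever. For a tolerance $\eta\in(0,1]$, put

$$L=\log_2\frac{2T}{\epsilon\sigma\eta}.$$

We count exact arithmetic operations, averaged over a block. Constants that depend only on $(M,p,\alpha)$ are precomputed. The storage counts exclude the edge weights of the node.

**Theorem 2 (Accuracy and cost).** Let Assumptions 1 and 2 hold, and take $p=\lceil C_0L\rceil$ for a sufficiently large absolute constant $C_0$. For all data, nodes and blocks,

$$\|\widetilde h_k(n)-h_k(n)\|\le\eta\,y_{\max}, \tag{15}$$

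where $y_{\max}$ is the largest $|y_\ell(i)|$ observed so far. Up to absolute constants, the costs at node $k$ are at most the following.

| | $S\in\mathcal S_\alpha$ | $S$ symmetric |
|---|---|---|
| Stored numbers, $\mathsf s$ | $M^{2-1/\alpha}L^2$ | $ML^2$ |
| Messages per link and sample, $\mathsf m$ | $M+J\mathsf s/B$ | $\sqrt{ML}+J\mathsf s/B$ |
| Operations per sample | $\lvert\mathcal N_k\rvert\,\mathsf m+\mathsf s$ | $\lvert\mathcal N_k\rvert\,\mathsf m+L\sqrt{ML}+L^5$ |

Within this budget, the node also evaluates $z_k^\top(i)\widetilde h_k$ at each time $i$ to within $\eta\|\widetilde h_k\|$, where $\widetilde h_k$ is its current estimate.

*Proof.* If $p>M$, then $M=O(L)$ and the dense algorithm meets all the bounds. Assume $p\le M$. Call a quantity *negligible* if its norm is at most $2^{CL-p}$, with $C$ independent of $C_0$. We drop the indices $k$ and $n$.

*Step 1: Recovery of the Hessian.* Unrolling (5), the statistics of node $\ell$ in block $n'$ enter $\Theta$ with weight

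$$\gamma^{n-n'}[A^{J(n-n'+1)}]_{\ell k}. \tag{16}$$

These weights are nonnegative and sum to at most $T$. By Theorem 1, the entries of $Y=UHU^*$ at nonadjacent pairs are negligible. We also have $\|r\|\le2^{CL}y_{\max}$.

With exact regressors,

$$X_{b,\mathcal G}=\sum_{a'\in\mathcal G}Y_{ba'}.$$

With the regressors (10), this identity holds up to a negligible error. This follows from (11), $\|z_\ell(i)\|\le\sqrt M$ and $\|\Omega\|\le\sqrt K$. The error in $r$ is then at most a negligible multiple of $y_{\max}$.

Suppose $q_b\ge q_a$. Two atoms of $\mathcal G(a)$ that are both adjacent to $b$ would lie within $120\nu_{q_a}$ of each other, which the grouping excludes. So if $a$ is adjacent to $b$, every term of $X_{b,\mathcal G(a)}$ other than $Y_{ba}$ is negligible. As $K\le30M$, the whole matrix $E=\widetilde H-Y$ is negligible.

*Step 2: Accuracy.* For large $C_0$, we have $\|E\|\le\mu/2$. Since $Y\succeq0$, it follows that $\widetilde H+\mu I\succeq(\mu/2)I$ and

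$$\|(\widetilde H+\mu I)^{-1}-(Y+\mu I)^{-1}\|\le2\|E\|/\mu^2.$$

The identity $(Y+\mu I)U=U(H\Delta+\mu I)$ gives

$$U^*(Y+\mu I)^{-1}U=(H+\mu\Delta^{-1})^{-1}.$$

Using (6) and $H\succeq\epsilon I$, we obtain

$$\|U^*(\widetilde H+\mu I)^{-1}U-H^{-1}\|\le\frac{2\|E\|}{\mu^2}+\frac{2\mu}{\epsilon^2}\le2^{CL-p/3}.$$

Together with the bounds on $r$ and on its error, this proves (15) for large $C_0$.

*Step 3: The sparse solve.* Let $\Lambda=\min\{M,M^{1-1/\alpha}L^2\}$. By (7), every point lies in $O(\Lambda)$ arcs.

Apply Cholesky elimination to $\widetilde H+\mu I$, leaving for last the atoms whose arcs contain $0$. The other arcs are intervals of $(0,\pi)$, and we eliminate their atoms by increasing right endpoint.

At every stage, two remaining atoms are coupled only if they are adjacent or one of their arcs contains $0$. To see this, suppose that the pivot has right endpoint $\varphi$. Every remaining atom coupled to it has an arc containing $\varphi$ or $0$, so the new couplings preserve the property. Each pivot therefore involves $O(\Lambda)$ atoms. The solve takes $O(M\Lambda)$ storage and $O(M\Lambda^2)$ operations, once every $B\ge M$ samples.

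*Step 4: Costs for general shifts.* The matrix $\Omega$ has $O(\Lambda)$ columns. The stored statistics, their update for one sample, and one combination round on one link each cost $O(M\Lambda)$. Forming $X$ costs $O(M\Lambda\log M)$ per block. Adding the cost of the regressors gives the first column of the table.

*Step 5: Costs for symmetric shifts.* Now $\Lambda\le L^2$. The channel signals $\xi_{k,e}$ cost $D$ messages per link and $O((|\mathcal N_k|+p)D)$ operations per sample.

Process time in chunks of at most $M$ samples. For a vector $\omega$ and a scalar sequence $\psi$, (10) gives

$$\widetilde z_k^\top(i)\,\omega=\sum_e\sum_m\phi_e(m)\,\omega_m\,\xi_{k,e}(i-m),$$

$$\sum_i\psi(i)[\widetilde z_k(i)]_m=\sum_e\phi_e(m)\sum_i\psi(i)\,\xi_{k,e}(i-m).$$

Each column of the update thus takes $O(L^2)$ convolutions of length $O(M)$ per chunk. There are $O(L^2)$ columns, so FFTs give $O(L^5)$ operations per sample. The buffers and tables occupy $O(ML^2)$ numbers.

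The first formula also expresses the filter output as $O(L^2)$ causal convolutions. Zero-delay convolution [22] computes each in $O(\log^2M)$ operations per sample. We restart it from the stored samples whenever the estimate changes, which has the same amortized cost. The output error is bounded by (11). ∎

The proof uses only that the weights (16) are nonnegative with bounded sum. Theorem 2 therefore holds for any sequence of nonnegative left-stochastic combination matrices, including one produced online by a clustering rule.

### C. Mean-square-error behavior analysis

**Theorem 3 (Centralized performance up to a delay).** Let Assumption 1 hold and let $\gamma=1$. Suppose that $A$ does not link distinct clusters and that, for some $\delta\in[0,1)$,

$$\big|\,|\mathcal C|\,[A^J]_{\ell k}-1\big|\le\delta,\qquad k,\ell\in\mathcal C. \tag{17}$$

Suppose also that the filter $h^o$ of $\mathcal C$, deterministic or random, satisfies $\mathbb E\,h^oh^{o\top}\preceq I/\epsilon_{\mathcal C}$. Then the estimate (5c) in use at time $t$ at any node $k\in\mathcal C$ satisfies

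$$\mathbb E\,(h_k-h^o)(h_k-h^o)^\top\preceq\frac{1+\delta}{1-\delta}\,\Sigma_{\mathcal C}(t-3B). \tag{18}$$

*Proof.* Let $n=\lfloor t/B\rfloor-2$. If $n<0$, the claim follows from the assumption on $h^o$. Assume $n\ge0$.

For $s\ge1$ and $k,\ell\in\mathcal C$, the entry $[A^{Js}]_{\ell k}$ is a convex combination of the entries $[A^J]_{\ell k'}$, $k'\in\mathcal C$. It therefore also obeys (17). The sum $\sum_{n'\le n}w_{n'}$ lies in $[0,1]$ and equals one on $[0,nB)$. Hence

$$H':=|\mathcal C|H_k(n)=\epsilon_{\mathcal C}I+\sum_{\ell\in\mathcal C}\sum_i\frac{\varpi_\ell(i)}{\sigma_\ell^2}\,z_\ell(i)z_\ell^\top(i),$$

where $0\le\varpi_\ell(i)\le1+\delta$ for all $i$, and $\varpi_\ell(i)\ge1-\delta$ for $0\le i\le t-3B$. The error is

$$h_k-h^o=H'^{-1}\Big(-\epsilon_{\mathcal C}h^o+\sum_{\ell,i}\frac{\varpi_\ell(i)}{\sigma_\ell^2}\,z_\ell(i)v_\ell(i)\Big).$$

Since $\varpi^2\le(1+\delta)\varpi$, the second moment of the vector in parentheses is at most $(1+\delta)H'$. The left side of (18) is thus at most $(1+\delta)H'^{-1}$. Finally, $H'\succeq(1-\delta)\Sigma_{\mathcal C}^{-1}(t-3B)$. ∎

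On a connected undirected cluster, lazy Metropolis weights are symmetric and have second eigenvalue modulus $\lambda_2<1$. Condition (17) then holds for $J\ge\ln(|\mathcal C|/\delta)/(1-\lambda_2)$.

**Corollary 1 (Undirected graphs).** Let $S$ be symmetric with $\|S\|\le1$, and let the assumptions of Theorem 3 hold. Take $B=\max\{M,\lceil J\sqrt M\rceil\}$. For every unit vector $u$, the compressed estimate in use at time $t$ satisfies

$$\big(\mathbb E|u^\top(\widetilde h_k-h^o)|^2\big)^{1/2}\le\Big(\frac{1+\delta}{1-\delta}\,u^\top\Sigma_{\mathcal C}(t-3B)\,u\Big)^{1/2}+\eta\,(\mathbb E\,y_{\max}^2)^{1/2}.$$

Node $k$ stores $O(ML^2)$ numbers. Per sample, it uses $O(\sqrt ML^2)$ messages per link and $O(|\mathcal N_k|\sqrt ML^2+L^5)$ operations.

This follows from Theorems 2 and 3 and Minkowski's inequality. The choice $B=\max\{M,J\}$ instead shortens the delay to $O(M+J)$, at the price of $O(ML^2)$ messages per link and sample. In both cases, conditioning enters the cost only through the logarithm $L$.

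## V. Memory Lower Bound for Node-Variant Graph Filters

We now show that the exponent $2-1/\alpha$ is optimal. Throughout this section,

$$N=4(2M+1)^2\le25M^2,\qquad T_0=2NM^2.$$

The filters $h_k^o$ are independent standard Gaussian vectors, the noise is standard Gaussian, and $\epsilon=1$.

An algorithm *learns with excess error $\eta_0$* if, for every input that obeys Assumption 1 and is supported on $[0,T_0)$, its outputs at time $2T_0$ satisfy

$$\mathbb E\|\widetilde h_k-h_k^o\|^2\le\operatorname{Tr}\Sigma_{\{k\}}(2T_0)+\eta_0\qquad\text{for all }k. \tag{19}$$

It reads the pairs $(x(i),y(i))$ once, in order. Its *memory* is the largest total number of bits carried from one time instant to the next. It may be centralized and randomized, and its computations are unrestricted.

**Lemma 2 (A dispersive shift).** Let $\alpha\in[1,\infty]$. Set $\rho=1-1/M$ if $\alpha<\infty$, and $\rho=1$ otherwise. There is an orthogonal $N\times N$ matrix $V$, with four nonzero entries in each row and column, such that $\rho V\in\mathcal S_\alpha$ and

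$$\sum_{|t|\le M}\max_{k,\ell}\,[V^t]_{k\ell}^2\le CM^{1/\alpha}. \tag{20}$$

*Proof.* Let $\beta=M^{-1/\alpha}/2$ and $\beta'=\sqrt{1-\beta^2}$. On $\mathbb Z_{2M+1}\times\{1,2\}$, define the orthogonal operator

$$(W\psi)_1(u)=\beta\psi_1(u-1)+\beta'\psi_2(u-1),$$

$$(W\psi)_2(u)=-\beta'\psi_1(u+1)+\beta\psi_2(u+1).$$

Put $V=W\otimes W$. The Fourier symbol of $W$ has determinant $1$ and trace $2\beta\cos\xi$. Its eigenvalues are $e^{\pm\mathrm j(\pi/2-\vartheta(\xi))}$, where $\vartheta(\xi)=\arcsin(\beta\cos\xi)$. The arguments of the eigenvalues of $V$ thus lie within $\pi\beta$ of $\pi\mathbb Z$.

Let $\alpha<\infty$, and let $\lambda$ be an eigenvalue of $\rho V$. If $|\varphi|_\pi\ge2\pi\beta$, then (3) gives $|1-e^{\mathrm j\varphi}\lambda|\ge|\varphi|_\pi/\pi$. Otherwise,

$$|1-e^{\mathrm j\varphi}\lambda|\ge1/M=(2\beta)^\alpha\ge(|\varphi|_\pi/\pi)^\alpha.$$

Since $V$ is normal, (2) follows.

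For $|t|\le M$, the entries of $W^t$ agree with entries of the same walk on $\mathbb Z$. Each is a sum of two integrals over $\xi$, with phases $\pm t\vartheta(\xi)$ plus an affine function. The amplitudes are entries of the spectral projectors of the symbol. They are bounded in $C^1$ uniformly in $\beta$, because the two eigenvalues are at least $\sqrt3$ apart. Differentiation gives

$$\vartheta''=-\frac{\beta(1-\beta^2)\cos\xi}{(1-\beta^2\cos^2\xi)^{3/2}},\qquad|\vartheta''|\ge\tfrac34\beta|\cos\xi|,\qquad|\vartheta'''|\ge\tfrac34\beta|\sin\xi|.$$

The circle therefore splits into four arcs, on each of which either $|\vartheta''|\ge\beta/2$ or $|\vartheta'''|\ge\beta/2$.

Van der Corput's lemma [23, Ch. VIII, §1.2] states that if $\Phi$ is smooth and real, and $|\Phi^{(s)}|\ge\Gamma$ on an interval for some $s\in\{2,3\}$, then

$$\Big|\int e^{\mathrm j\Phi}\psi\Big|\le C\,\Gamma^{-1/s}\big(\|\psi\|_\infty+\|\psi'\|_1\big).$$

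The entries of $W^t$ are thus at most $C(1+\beta|t|)^{-1/3}$ in modulus. The squared entries of $V^t$ are at most $C(1+\beta|t|)^{-4/3}$, and these bounds sum to $O(1/\beta)$. ∎

**Theorem 4 (Memory lower bound).** There are absolute constants $c_0,c>0$ such that the following holds for all $M\ge2$ and $\alpha\in[1,\infty]$. For the shift $S=\rho V$ of Lemma 2, every algorithm that learns with excess error $\eta_0=c_0M^{-18}$ needs at least $cNM^{2-1/\alpha}-1$ bits of memory.

*Proof.* Let $M'=\lfloor M/2\rfloor$ and $a_{km}^\top=e_k^\top V^m$. We encode a message in the local Hessians and recover it from the memory.

*Step 1: The inputs.* Let $\mathbf X=(X_1,\dots,X_{M'})$ be a tuple of real $N\times N$ matrices with $\sum_d\|X_d\|_F^2\le1$. Give each pair $(d,\ell)$ a time slot of length $2M$. In that slot, apply $e_\ell$ at the start, $X_de_\ell$ exactly $d$ steps later, and zero otherwise. This first phase has length $T_1=2MNM'\le NM^2$, and

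$$\sum_ix(i)x^\top(i-d)=X_d,\qquad 1\le d\le M'.$$

The matrices $G_k=\sum_{i<T_1}z_k(i)z_k^\top(i)$ therefore satisfy

$$[G_k]_{m,m+d}=\rho^{2m+d}\,a_{km}^\top X_d\,a_{k,m+d},\qquad0\le m<M',\quad1\le d\le M'. \tag{21}$$

Here $\rho^{2m+d}\ge\rho^{2M}\ge1/16$.

The second phase starts at time $T_1$ and does not depend on $\mathbf X$. It applies the pulses $e_1,\dots,e_N$ at intervals of $M$ steps, and it ends before $T_0$. Let $Z_k$ have rows $z_k^\top(i)$, $T_1\le i\le2T_0$. Then

$$Z_k^\top Z_k=\operatorname{diag}\{\rho^{2m}\}\succeq I/16.$$

Put $H_k=I+G_k+Z_k^\top Z_k$. Each pulse adds at most $M$ to $\operatorname{Tr}G_k$, so $\|H_k\|\le2+NM^2\le50M^4$.

*Step 2: Many separated Hessians.* For fixed $d$, consider the linear map $X\mapsto(a_{km}^\top Xa_{k,m+d})_{k,\,m<M'}$. Its product with its adjoint is the matrix

$$\Gamma_{(k,m),(\ell,m')}=(a_{km}^\top a_{\ell m'})(a_{k,m+d}^\top a_{\ell,m'+d})=[V^{m-m'}]_{k\ell}^2.$$

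Clearly $\operatorname{Tr}\Gamma=NM'$. Since $\sum_{k,\ell}[V^t]_{k\ell}^2=N$, inequality (20) gives $\|\Gamma\|_F^2\le CNM'M^{1/\alpha}$.

Let $n_0$ be the number of eigenvalues of $\Gamma$ that are at least $1/2$. By the Cauchy–Schwarz inequality,

$$NM'\le NM'/2+\sqrt{n_0}\,\|\Gamma\|_F,$$

so $n_0\ge cNM'M^{-1/\alpha}$.

Take the direct sum over $d$ of the corresponding right singular subspaces. It has dimension $D_0\ge cNM^{2-1/\alpha}$. By a volume argument, its unit ball contains a $\frac12$-separated set $\mathcal P$ with at least $2^{D_0}$ elements. For distinct $\mathbf X,\mathbf X'\in\mathcal P$, (21) yields

$$\sum_k\|G_k-G_k'\|_F^2\ge\frac1{256}\cdot\frac12\cdot\frac14.$$

Since $G_k-G_k'=H_k(H_k'^{-1}-H_k^{-1})H_k'$, the bounds of Step 1 give

$$\sum_k\|H_k^{-1}Z_k^\top-H_k'^{-1}Z_k^\top\|_F^2\ge c_1M^{-16} \tag{22}$$

for an absolute constant $c_1>0$.

*Step 3: Decoding.* Draw $\mathbf X$ uniformly from $\mathcal P$, independently of everything else. Given the input and all observations, the posterior mean of $h_k^o$ is

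$$h_k^\star=H_k^{-1}\sum_iz_k(i)y_k(i).$$

By the orthogonality principle, (19) means that $\mathbb E\|\widetilde h_k-h_k^\star\|^2\le\eta_0$.

Give a decoder the memory at the end of the first phase, all the true filters, and the random bits of the algorithm. It can then simulate the rest of the run for any values of the future noise. Let $v_k$ collect the future noise at node $k$, and let $\mathbb E_v$ average over all future noise. The decoder computes

$$\Phi_k=\mathbb E_v\big[\widetilde h_kv_k^\top\big].$$

We have $\mathbb E_v[h_k^\star v_k^\top]=H_k^{-1}Z_k^\top$. The entries of $v_k$ are orthonormal random variables, so Bessel's inequality gives

$$\|\Phi_k-H_k^{-1}Z_k^\top\|_F^2\le\mathbb E_v\|\widetilde h_k-h_k^\star\|^2.$$

By Markov's inequality, with probability at least $1/2$,

$$\sum_k\|\Phi_k-H_k^{-1}Z_k^\top\|_F^2\le2N\eta_0\le50c_0M^{-16}.$$

If $c_0<c_1/200$, then (22) shows that nearest-neighbor decoding recovers $\mathbf X$ on this event.

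Suppose that the memory has $s$ bits. For fixed filters and random bits, the decoder has at most $2^s$ possible outputs, while $\mathbf X$ remains uniform on $\mathcal P$. Hence $1/2\le2^{s-D_0}$, that is, $s\ge D_0-1$. ∎

**Corollary 2 (Sharp memory exponent).** In the setting of this section, consider the least memory per node needed to learn with excess error $c_0M^{-18}$. Its worst-case value over $S\in\mathcal S_\alpha$ is

$$\Omega\big(M^{2-1/\alpha}\big)\qquad\text{and}\qquad O\big(M^{2-1/\alpha}\log^3M\big).$$

In particular, $O(M\log^3M)$ bits per node suffice for every symmetric shift of norm at most one, whereas some orthogonal shift of degree four requires $\Omega(M^2)$.

*Proof.* The lower bound is Theorem 4.

For the upper bound, use the algorithm of Section III-B with $A=I$, $\gamma=1$, $J=1$, $B=M$ and $\eta=M^{-C}$. Then $L=O(\log M)$. At time $2T_0$, every nonzero regressor has weight one, so (5c) is the posterior mean $h_k^\star$.

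The observations are polynomially many Gaussian variables of variance at most $M+1$. Clipping them at $\pm M^{C'}$, for a large constant $C'$, changes $h_k^\star$ by at most $\eta_0/4$ in mean square. After clipping, all stored numbers have magnitude $2^{O(L)}$.

Round the stored numbers to multiples of $2^{-p}$ after every step. The recursions for the regressors and the statistics are nonexpansive, and both $N$ and the horizon are polynomial in $M$. The accumulated errors are therefore negligible in the sense of the proof of Theorem 2. For large $C$ and $C_0$, the output is within $\sqrt{\eta_0}/2$ of the estimate (5c) computed from the clipped data, which proves (19). Each of the $O(M^{2-1/\alpha}L^2)$ stored numbers takes $O(L)$ bits. ∎

## VI. Conclusion

Smoothly windowed sample Hessians of graph filters share a sparsity pattern governed by the resolvent of the shift. On undirected graphs with bounded inputs and known clusters, this gives centralized accuracy up to a delay, with nearly linear memory and with per-sample costs of order $\sqrt M$ up to logarithms. For node-variant filters at inverse-polynomial accuracy, the worst-case memory exponent over $\mathcal S_\alpha$ is exactly $2-1/\alpha$. The decay of graph modes that slows down LMS is thus also what makes least squares compressible, and energy-preserving directed shifts can be the hardest case.

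The constants have not been optimized, and no numerical study is reported. Two questions remain open: whether the lower bound persists when a constant-factor loss in error is allowed, and whether Theorem 3 can be retained when the clusters must be learned.
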